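# Linear Convergence of the Parallel Decomposition Solver for SVM: A Short Proof using the Faces of a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained proof that the Parallel Decomposition Solver (PDS) of Hazan, Man and Shashua reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. The original proof invokes a theorem of Luo and Tseng, and the standard modern route passes through Hoffman's error bound. We replace both by a short induction on the number of dual variables lying strictly between their bounds. The proof requires no rank, uniqueness or non-degeneracy assumption, and it gives an explicit contraction factor valid from the first iteration.

## 1. Introduction

The dual of a Support Vector Machine (SVM) asks for the maximum of a concave quadratic over a box. Its Hessian is often singular and its maximizer need not be unique, so a linear convergence rate cannot be read off from strong concavity. For the distributed solver PDS, Hazan, Man and Shashua [5] deal with this difficulty by appealing to Luo and Tseng [9].

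This paper deals with it directly. A box has finitely many faces, so every nearly optimal point has an optimal point in its own smallest face. Draw the ray from the optimal point through the given one until it meets a smaller face. Along this ray the optimality gap grows at most quadratically. Therefore a quadratic lower bound on the gap passes from the smaller face back to the given point, and such a bound is all that a linear rate requires.

The resulting proof has three merits: (i) it uses only convexity, compactness and first-order optimality, and invokes no cited result, (ii) it needs no equations for the optimal set, no projection onto it and no eigenvalue estimate, and (iii) its rate is expressed through one natural quantity, the smallest gap on a face that misses the optimal set.

### 1.1. Previous Work

The relevant literature falls into (i) error bounds for descent methods, (ii) quadratic growth, (iii) arguments with faces, and (iv) analyses of distributed dual solvers.

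**Error bounds:** Luo and Tseng developed the convergence theory of descent methods for singular problems in a series of papers that includes [9]. Wang and Lin [12] proved a global error bound, and with it a global linear rate for coordinate descent on the SVM dual.

**Quadratic growth:** the simplest earlier route we know has four steps. One describes the optimal set by linear equations, applies Hoffman's bound [6] to them, bounds their residuals by the gap, and turns the resulting quadratic growth into a contraction. For the first three steps see Beck and Shtern [1, Lemmas 2.2–2.5]. For the fourth see Necoara, Nesterov and Glineur [11] and Both [2, Theorem 5.1]. The recent SVM analysis of Gladin and Ibodova [3] also uses Hoffman's bound to obtain growth in the general case. We keep the fourth step, which is standard. The induction in Appendix B replaces the other three, together with the proof of Hoffman's bound.

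**Arguments with faces:** Gutman and Peña [4] bound the growth constant of a convex quadratic by a facial distance of a lifted polytope. Luo and Sturm [8] prove square-root error bounds even for nonconvex quadratics, by an argument that, as we recall it, is also inductive. Pushing a point along a ray to a smaller face is a classical device, familiar from proofs of the theorems of Minkowski and Carathéodory. Thus neither quadratic growth nor the device is new. Our contribution is the short derivation of one from the other, with its explicit constant, which we have not seen elsewhere.

**Distributed dual solvers:** the algorithm and the dual form of its sub-problems are due to [5]. The view of such a step as maximizing a block-separable lower model of the dual appears in CoCoA+ [10]. It also underlies the framework of Lee and Chang [7], who prove linear rates covering the hinge loss. Appendix A derives from scratch the facts of this kind that we need.

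## 2. PDS: the Algorithm and its Dual Objective

Fix examples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, a constant $C>0$, and nonempty sets $S_1,\dots,S_k$ covering $\{1,\dots,m\}$. Put

$$h_j(w)=\frac1m\sum_{i\in S_j}\max(0,1-y_iw^\top x_i),\qquad f(w)=\frac C2\|w\|^2+\sum_{j=1}^k h_j(w),$$

and let $w^*$ minimize $f$. When the sets are disjoint, $f$ is the usual SVM objective. Overlaps are allowed, and then an example is counted once for each set containing it, as in [5, eqn. 9]. Node $j$ evaluates

$$P_j(d)=\operatorname*{argmin}_w\ \frac C{2k}\|w\|^2+w^\top d+h_j(w).\tag{1}$$

**Algorithm 1 (PDS [5])** Start from $\lambda_j^{(0)}=\mu_j^{(0)}=0$. For $t=1,2,\dots$ and all $j$, compute

$$\lambda_j^{(t)}=-\mu_j^{(t-1)}-\frac CkP_j(\mu_j^{(t-1)}),\qquad \mu_j^{(t)}=-\lambda_j^{(t)}+\frac1k\sum_{l=1}^k\lambda_l^{(t)}.\tag{2}$$

The output after $t$ iterations is $w^{(t)}=-\frac1C\sum_j\lambda_j^{(t)}$.

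Accuracy is measured in [5] by the Fenchel dual objective. With $h_j^*(\lambda)=\sup_w\,(\lambda^\top w-h_j(w))$, this is

$$g(\lambda,\mu)=-\frac k{2C}\sum_j\|\lambda_j+\mu_j\|^2-\sum_jh_j^*(\lambda_j)\quad\text{if }\sum_j\mu_j=0,\tag{3}$$

and $g=-\infty$ otherwise. We write $g^*=\sup g$ and $e_t=g^*-g(\lambda^{(t)},\mu^{(t)})$.

### 2.1. Working with Kernels

The proofs hold unchanged when the $x_i$ lie in the Hilbert space of a Mercer kernel. Compactness is used only for boxes of dual variables, which remain finite-dimensional.

### 2.2. Adding a Bias Term

The version with a bias $b$ in [5] adds $\frac{C\eta}2b^2$ to the objective, for a fixed $\eta>0$. It is Algorithm 1 for the examples $(x_i,1/\sqrt\eta)$ and the weight vector $(w,\sqrt\eta\,b)$, once the last coordinates of $\lambda_j$ and $\mu_j$ are divided by $\sqrt\eta$. It is therefore covered as well.

## 3. Convergence Rate Analysis

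Let $Q_j$ have the columns $y_ix_i$, $i\in S_j$, and let $Q=[Q_1,\dots,Q_k]$. Let $X_j=[0,1/m]^{S_j}$ and $X=X_1\times\dots\times X_k$, a box of dimension $N=\sum_j|S_j|$. For $\alpha=(\alpha_1,\dots,\alpha_k)\in X$ define

$$D(\alpha)=\mathbf 1^\top\alpha-\frac1{2C}\|Q\alpha\|^2,\qquad D^*=\max_XD,\qquad \Delta(\alpha)=D^*-D(\alpha).$$

The gap $\Delta$ is convex and nonnegative on $X$. We call its zeros in $X$ *optimal*. They form a nonempty convex set.

The rate involves two constants. Choose $r>0$ with $\|x_i\|\le r$ for all $i$, and set

$$R=\frac{kr^2}{2Cm^2}\sum_j|S_j|^2.$$

A *face* of $X$ is obtained by fixing some coordinates, possibly none or all, each at $0$ or $1/m$. On each of the finitely many faces, $\Delta$ attains a minimum. Let $\delta>0$ be the smallest number among $R$ and those face minima that are nonzero.

**Theorem 1** *Let $\rho=1-\delta/(4R)$. For every $t\ge1$,*

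$$0\le e_{t+1}\le\rho\,e_t\qquad\text{and}\qquad\frac C2\|w^{(t)}-w^*\|^2\le e_t\le\frac Nm\,\rho^t.$$

*In particular, $e_t\le\epsilon$ whenever $t\ge\frac{4R}\delta\log\frac N{m\epsilon}$.*

The proof uses the quadratic form

$$V(\beta)=\frac k{2C}\sum_j\Big\|Q_j\beta_j-\frac1kQ\beta\Big\|^2.$$

Subtracting the mean from $k$ vectors cannot increase the sum of their squared norms. Moreover, $\|Q_j\beta_j\|\le r|S_j|/m$ when $\beta$ is a difference of two points of $X$. Hence

$$0\le V(\alpha-\alpha')\le R\qquad(\alpha,\alpha'\in X).\tag{4}$$

The first proposition, proved in Appendix A, rewrites PDS in the variables $\alpha$.

**Proposition 1** *There are points $\alpha^{(0)}=0,\alpha^{(1)},\alpha^{(2)},\dots$ in $X$ such that:*

*(a) $w^{(t)}=Q\alpha^{(t)}/C$ and $g(\lambda^{(t)},\mu^{(t)})=D(\alpha^{(t)})$ for $t\ge1$;*

*(b) $\alpha^{(t+1)}$ minimizes $\Delta(\alpha)+V(\alpha-\alpha^{(t)})$ over $X$ for $t\ge0$.*

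*In addition, (c) $g^*=D^*$, and $w^*=Qz/C$ for every optimal $z$.*

The second, proved in Appendix B, is the growth bound.

**Proposition 2** *For every $\alpha\in X$ there is an optimal $z$ with $V(\alpha-z)\le\frac R\delta\,\Delta(\alpha)$.*

**Proof of Theorem 1:** Let $t\ge0$, take $z$ from Proposition 2 for $\alpha^{(t)}$, and put $\theta=\delta/(2R)\le1/2$. In Proposition 1(b), compare $\alpha^{(t+1)}$ with the point $(1-\theta)\alpha^{(t)}+\theta z$. Since $V\ge0$ and $\Delta$ is convex,

$$\Delta(\alpha^{(t+1)})\le(1-\theta)\Delta(\alpha^{(t)})+\theta^2V(\alpha^{(t)}-z)\le\Big(1-\theta+\frac{\theta^2R}\delta\Big)\Delta(\alpha^{(t)})=\rho\,\Delta(\alpha^{(t)}).$$

By (a) and (c), $e_t=\Delta(\alpha^{(t)})$ for $t\ge1$. Also $\Delta(0)=D^*\le N/m$. This proves the contraction and the upper bound on $e_t$. Finally, expand $\Delta$ about its minimizer $z$. The linear term is nonnegative on $X$, so

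$$e_t\ge\frac1{2C}\|Q(\alpha^{(t)}-z)\|^2=\frac C2\|w^{(t)}-w^*\|^2.\qquad\square$$

Since $f$ is Lipschitz on bounded sets, the primal error $f(w^{(t)})-f(w^*)$ also falls below $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

## 4. An Example

The bound can be compared with an exactly solvable instance. Take $m=k=2$, $S_j=\{j\}$ and $0<C\le1/2$, and let the two vectors $y_ix_i$ be $(\sqrt C,\pm\sqrt{1-C})$. With $r=1$ we have $R=1/(2C)$, and

$$\Delta(\alpha)=\frac12(1-\alpha_1-\alpha_2)^2+\frac{1-C}{2C}(\alpha_1-\alpha_2)^2.$$

The only optimal point is $(1/2,1/2)$. A face that misses it has a coordinate fixed at $0$, and minimizing over the other coordinate gives $\delta=(1-C)/2$.

By (7) below, both coordinates of $\alpha^{(t)}$ follow the recursion $a\mapsto(1-C)a+C/2$, so $e_t=\frac12(1-C)^{2t}$. Each iteration therefore removes a fraction $C(2-C)$ of the gap, while Theorem 1 guarantees $C(1-C)/4$. These differ by a factor of at most $12$, so the order $\delta/R$ cannot be improved in general.

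## 5. Summary

The linear rate of PDS follows from a change of variables, an induction over the faces of a box, and a comparison with one point on a segment. For a partition into equal parts, $R=r^2/(2C)$ and $\delta$ does not depend on the partition, so the iteration bound is independent of the number of nodes. As with the implicit constant in [5], the bound does depend on the data. The number $\delta$ may be very small, and we make no claim that it is easy to compute.

## References

[1] A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164:1–27, 2017. Lemma numbers refer to arXiv:1504.05002.

[2] J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404, 2019.

[3] E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

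[4] D. H. Gutman and J. F. Peña. The condition of a function relative to a polytope. arXiv:1802.00271, 2018.

[5] T. Hazan, A. Man, and A. Shashua. A parallel decomposition solver for SVM: Distributed dual ascend using Fenchel duality. In *Proc. CVPR*, 2008.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[7] C.-P. Lee and K.-W. Chang. Distributed block-diagonal approximation methods for regularized empirical risk minimization. arXiv:1709.03043, 2017.

[8] Z.-Q. Luo and J. F. Sturm. Error bounds for quadratic systems. In *High Performance Optimization*. Kluwer, 2000.

[9] Z.-Q. Luo and P. Tseng. On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. *SIAM J. Control and Optimization*, 29(5):1037–1060, 1991.

[10] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik, and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. In *Proc. ICML*, 2015.

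[11] I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019.

[12] P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

## A. Derivation of the Iteration on the Box

**Proof of Proposition 1:** Maximizing one coordinate at a time shows that

$$h_j(w)=\max_{a\in X_j}\ (\mathbf 1-Q_j^\top w)^\top a.\tag{5}$$

Say that $a$ is *tight at* $w_0$ if it attains this maximum for $w=w_0$. The affine function $w\mapsto\mathbf 1^\top a-w^\top Q_ja$ then lies below $h_j$ and equals it at $w_0$. By the definition of the conjugate,

$$h_j^*(-Q_ja)=-\mathbf 1^\top a.\tag{6}$$

(a) For $t\ge1$ write $d=\mu_j^{(t-1)}$, choose any

$$\alpha_j^{(t)}\in\operatorname*{argmax}_{a\in X_j}\ \mathbf 1^\top a-\frac k{2C}\|Q_ja-d\|^2,\tag{7}$$

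and put $w_0=\frac kC(Q_j\alpha_j^{(t)}-d)$. The objective in (7) has gradient $\mathbf 1-Q_j^\top w_0$ at $\alpha_j^{(t)}$, so first-order optimality says that $\alpha_j^{(t)}$ is tight at $w_0$.

Replace $h_j$ in (1) by the corresponding affine function. The result is a convex quadratic whose gradient $\frac Ckw+d-Q_j\alpha_j^{(t)}$ vanishes at $w_0$. It lies below the strictly convex objective of (1) and equals it at $w_0$. Hence $P_j(d)=w_0$, and (2) becomes

$$\lambda_j^{(t)}=-Q_j\alpha_j^{(t)},\qquad\mu_j^{(t)}=Q_j\alpha_j^{(t)}-\frac1kQ\alpha^{(t)}.\tag{8}$$

These formulas also hold for $t=0$. They give $w^{(t)}=Q\alpha^{(t)}/C$ and $\sum_j\mu_j^{(t)}=0$. For $t\ge1$, substituting (6) and (8) into (3) gives $g(\lambda^{(t)},\mu^{(t)})=D(\alpha^{(t)})$.

(b) Let $\alpha\in X$ and $\beta=\alpha-\alpha^{(t)}$. By (8),

$$Q_j\alpha_j-\mu_j^{(t)}=\frac1kQ\alpha+\Big(Q_j\beta_j-\frac1kQ\beta\Big).$$

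The terms in parentheses sum to zero over $j$, so the cross terms cancel when we add the squared norms:

$$\sum_j\Big(\mathbf 1^\top\alpha_j-\frac k{2C}\|Q_j\alpha_j-\mu_j^{(t)}\|^2\Big)=D(\alpha)-V(\alpha-\alpha^{(t)}).$$

By (7), $\alpha^{(t+1)}$ maximizes the left side over $X$.

(c) For every $w$,

$$-h_j^*(\lambda_j)\le h_j(w)-\lambda_j^\top w,\qquad-\frac k{2C}\|\lambda_j+\mu_j\|^2\le\frac C{2k}\|w\|^2+(\lambda_j+\mu_j)^\top w.$$

Adding these over $j$, with $\sum_j\mu_j=0$, shows that $g^*\le\inf f$.

Now let $z$ be optimal and $w_0=Qz/C$. The gradient of $D$ at $z$ has blocks $\mathbf 1-Q_j^\top w_0$, so each $z_j$ is tight at $w_0$. Thus

$$f(w_0)=\frac C2\|w_0\|^2+\mathbf 1^\top z-w_0^\top Qz=D^*.$$

As in (a), the pair $(\lambda,\mu)$ built from $z$ by the formulas (8) has $g(\lambda,\mu)=D^*$. Therefore $D^*\le g^*\le\inf f\le f(w_0)=D^*$. So $g^*=D^*$, and $w_0$ is the unique minimizer of the strictly convex function $f$. $\square$

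## B. Derivation of the Growth Bound

Let $p$ be optimal and $v\in X$. Since $\Delta$ is quadratic and vanishes at $p$, we can write $\Delta((1-s)p+sv)=c_1s+c_2s^2$. This is nonnegative for small $s>0$, so $c_1\ge0$. As $c_1+c_2=\Delta(v)$, it follows that

$$\Delta((1-s)p+sv)\ge s^2\Delta(v)\qquad(0\le s\le1).\tag{9}$$

**Proof of Proposition 2:** Call a coordinate of $\alpha$ *free* if it lies strictly between $0$ and $1/m$. We use induction on the number of free coordinates.

If $\Delta(\alpha)=0$, take $z=\alpha$. If $\Delta(\alpha)\ge\delta$, any optimal $z$ works by (4). These two cases cover every point with no free coordinate, because such a point is itself a face.

Suppose then that $0<\Delta(\alpha)<\delta$. Consider the face obtained by fixing the non-free coordinates of $\alpha$ at their values. The minimum of $\Delta$ on it is below $\delta$, hence zero, so it contains an optimal point $p\ne\alpha$.

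Follow the ray from $p$ through $\alpha$ to its last point $v$ in $X$, so that $\alpha=(1-s)p+sv$ with $0<s<1$. Only free coordinates of $\alpha$ vary along the ray, and one of them reaches a bound at $v$. Thus $v$ has fewer free coordinates than $\alpha$, and by induction there is an optimal $z'$ with $V(v-z')\le\frac R\delta\Delta(v)$.

The point $z=(1-s)p+sz'$ is optimal by convexity, and $\alpha-z=s(v-z')$. By (9),

$$V(\alpha-z)=s^2\,V(v-z')\le\frac R\delta\,s^2\Delta(v)\le\frac R\delta\,\Delta(\alpha).\qquad\square$$
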